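# One Random Landmark Makes Message Passing Universal for Densities of Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal outlier detector is a single model that scores the points of datasets of any dimension and size. UniOD builds such a model from Gaussian similarity matrices, but its theory does not say how much of the data distribution a model of this kind can see. We study message passing on these matrices in the large-sample limit. Each node starts with two numbers: its similarity to the point being scored, and its similarity to one random data point, the landmark. We prove that these networks determine every density with finite variance, together with almost every scored point, up to congruence, in every dimension. Without the landmark this is false. Consequently, a model selected on historical datasets with such densities converges to the best possible congruence-invariant risk. The proof rests on a classification theorem: under the gradients of any family of polynomials, two generic vectors generate the whole space, except on matrix blocks and on two exceptional Jordan blocks, where the polynomials have explicit symmetries. The results are qualitative and give no bound on depth or width.

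## 1 Introduction

Outlier detection (OD) looks for the few points of a dataset that do not follow the pattern of the rest. Most detectors are fitted and tuned separately on each dataset. UniOD (Fu and Fan, 2026) instead trains one model on labeled historical datasets. It replaces each dataset by Gaussian similarity matrices, which removes the dependence on the feature dimension, and classifies the nodes with graph networks.

Fu and Fan bound the gap between training and test risk. A more basic question remains: can one similarity-based architecture express the best detector, whatever the dimension and sample size? Existing expressivity results face three obstacles.

- **Message passing is incomplete.** It confuses some non-congruent point clouds (Pozdnyakov and Ceriotti, 2022).
- **The standard remedies grow with the dimension.** In $\mathbb R^D$, trilateration uses about $D$ marked points, and Delle Rose et al. (2023) use $(D-1)$-tuples of points.
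- **Genericity of the sample is not enough.** Message passing separates generic finite clouds (Hordan et al., 2024). However, a fixed network with mean aggregation loses the irregularities of a sample as the sample grows, and the underlying distribution need not be generic.

We show that, for distributions with a density, the number of marked points needed does not depend on the dimension, and we determine it. Our contributions are as follows.

- We prove that marking the scored point and one random landmark makes message passing complete, for all densities with finite variance and almost all scored points.
- We show that the landmark cannot be dropped, even for Gaussian mixtures.
- We classify the subspaces that two generic vectors generate under the gradients of an arbitrary family of polynomials.
- We deduce that a single learned detector is consistent for every prior over such tasks.

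## 2 Related Work

**Universal OD.** Other recent detectors that transfer without retraining include those of Ding et al. (2026) and S. Li et al. (2026). We keep UniOD's multi-scale similarity matrices and its message passing, and replace its SVD features by two columns of the similarity matrix.

**Completeness of Geometric Networks.** Anchor nodes and marked query nodes are due to You et al. (2019; 2021). Complete architectures for clouds in $\mathbb R^3$ are given by Z. Li et al. (2025), using marked nodes, and by Dym et al. (2026). Böker (2021) extends the Weisfeiler–Leman (WL) hierarchy to graphons. Chen et al. (2022) conjecture that a $k$-WL distance approaches the Gromov–Wasserstein distance as $k\to\infty$. For Euclidean densities, our result gives identification already at $k=3$.

**Invariant Theory.** Mendes and Radeschi (2020) recover invariants of $k$ vectors from invariants of one vector by gradient operations. They treat compact groups that are maximal with their orbits, when $k$ is at least the dimension or the identity component is a torus. We work with two vectors and assume no group. Our proof borrows generalized sections (Gorodski et al., 2004), boundary strata and their involutions (Gorodski and Lytchak, 2014), curvature spheres (Palais and Terng, 1988), and the pairing of curvature with a moment map (Weinstein, 1980). The counterexample uses the inequivalent Clifford systems of Ferus et al. (1981).

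## 3 Methodology

### 3.1 Problem Statement

A *domain* is a probability measure $\mu$ on some $\mathbb R^D$ with a Lebesgue density and finite variance. Two pointed domains $(\mu,o)$ and $(\mu',o')$ are *congruent* if a Euclidean isometry carries one to the other.

A *task* is a joint law of a point $x$ and an outlier label $Y\in\{0,1\}$ such that the law $\mu$ of $x$ is a domain. Tasks are drawn from an arbitrary prior, which may involve infinitely many dimensions. A dataset consists of $n$ independent draws from a task. Our benchmark is
$$R^*=\inf_t\ \mathbb E\,(t(\mu,x)-Y)^2,$$
where $t$ ranges over all Borel congruence-invariant functions. It is the risk of an oracle that knows the whole distribution up to isometry.

### 3.2 Proposed Method

Let $a_k(y,y')=\exp(-k|y-y'|^2/2)$ for $k=0,1,2,\dots$. Given a query $o$ and a landmark $z$, a *one-landmark network* computes
$$h^0_{o,z}(y)=\big(a_1(o,y),\,a_1(z,y)\big),$$
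$$h^{l+1}_{o,z}(y)=g_l\Big(h^l_{o,z}(y),\ \Big(\int a_k(y,y')\,h^l_{o,z}(y')\,d\mu(y')\Big)_{k\le k_{\max}}\Big),$$
$$s(\mu,o)=g_L\Big(\int h^L_{o,z}(z)\,d\mu(z)\Big)\in[0,1].$$
The $g_l$ are continuous maps, such as MLPs. The depth, the widths and $k_{\max}$ are arbitrary. On a dataset, $\mu$ is replaced by the empirical measure $\mu_n$, and the risk is $R_n(s)=\mathbb E(s(\mu_n,x_1)-Y_1)^2$.

A *landmark-free network* omits the input $a_1(z,y)$. Its output may also use $h^L(o)$.

## 4 Theoretical Analysis

### 4.1 Expressive Power Analysis

**Theorem 4.1.** *Every domain $\mu$ on $\mathbb R^D$ has a proper algebraic subset $E_\mu\subset\mathbb R^D$ such that the following holds. Let $\mu,\mu'$ be domains of any dimensions, and let $o\notin E_\mu$ and $o'\notin E_{\mu'}$. If $s(\mu,o)=s(\mu',o')$ for all one-landmark networks, then $(\mu,o)$ and $(\mu',o')$ are congruent.*

**Theorem 4.2.** *There are two non-congruent mixtures $\mu_\pm$ of five Gaussians in $\mathbb R^{40}$ with the following property. Any two sets of full measure contain, respectively, points $o_+$ and $o_-$ such that all landmark-free networks agree on $(\mu_+,o_+)$ and $(\mu_-,o_-)$.*

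**Corollary 4.3.** *Enumerate the one-landmark ReLU networks with rational weights. Among the first $M$, let $\hat s$ have the least average loss on $M$ independent labeled datasets of size $n$. For every prior as in Section 3.1, $\mathbb E R_n(\hat s)\to R^*$ as $M,n\to\infty$, with no relation required between $M$ and $n$.*

The proofs are in Appendices B and C. The results have the following implications.

- With the query marked, the number of landmarks needed to handle all dimensions is exactly one.
- Homomorphism densities of multigraphs of treewidth at most three in the kernel $a_1$ determine a domain among all domains. Indeed, for polynomial $g_l$, the joint moments of scores at $o\sim\mu$ are combinations of such densities. So these densities determine the joint law of all scores, and Theorem 4.1 applies.

### 4.2 Structure Analysis

Let $P$ be any set of nonconstant homogeneous polynomials on a Euclidean space $V$. A subspace is *closed* if $\nabla f$ maps it into itself for every $f\in P$. For $u=(x,y)\in V^2$, let $S(u)$ be the smallest closed subspace containing $x$ and $y$. Let $\mathcal O\subset V^2$ be the nonempty Zariski-open set on which $\dim S(u)$ is maximal. Write $\mathrm H_3^0(\mathbb F)$ for the traceless Hermitian $3\times3$ matrices over $\mathbb F$.

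**Theorem 4.4.** *For every $u\in\mathcal O$ there is an orthogonal decomposition*
$$V=V_0\oplus\bigoplus_a\mathbb F_a^{\,n_a\times m_a}\oplus\bigoplus_b\mathrm H_3^0(\mathbb F_b),$$
*with $\mathbb F_a\in\{\mathbb R,\mathbb C,\mathbb H\}$, $n_a>2m_a$ and $\mathbb F_b\in\{\mathbb H,\mathbb O\}$, such that*
$$S(u)=V_0\oplus\bigoplus_a\mathbb F_a^{\,2m_a\times m_a}\oplus\bigoplus_b\mathrm H_3^0(\mathbb C).$$
*Every $f\in P$ is invariant under left multiplication by $U(n_a,\mathbb F_a)$ on block $a$, and under $Sp(3)$ or $F_4$ on block $b$.*

Thus two generic vectors fail to generate $V$ only because of true symmetries. The analogue for one vector fails for the inhomogeneous isoparametric polynomials of Ferus et al. (1981). The proof is in Appendices A and D.

## 5 Conclusion

For densities with finite variance, two columns of the similarity matrix are enough input for a universal detector in every dimension, and the column of the query alone is not. Three questions remain open: how large the networks must be, what holds for singular distributions, and whether 2-WL is already complete for densities.

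## References

- E. M. Andreev, E. B. Vinberg, A. G. Élashvili. Orbits of greatest dimension in semi-simple linear Lie groups. *Funct. Anal. Appl.* 1, 1967.
- D. Blackwell. On a class of probability spaces. *Third Berkeley Symposium*, 1956.
- J. Böker. Weisfeiler-Leman indistinguishability of graphons. arXiv:2112.09001, 2021.
- S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. *ICML*, 2022.
- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.
- X. Ding, H. Wen, S. Klüttermann, L. Akoglu. From zero to hero: Advancing zero-shot foundation models for tabular outlier detection. arXiv:2602.03018, 2026.
- N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
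- D. Ferus, H. Karcher, H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.* 177, 1981.
- D. Fu, J. Fan. UniOD: A universal model for outlier detection across diverse domains. *ICLR*, 2026.
- C. Gorodski, A. Lytchak. On orbit spaces of representations of compact Lie groups. *J. Reine Angew. Math.* 691, 2014.
- C. Gorodski, C. Olmos, R. Tojeiro. Copolarity of isometric actions. *Trans. AMS* 356, 2004.
- S. Hordan, T. Amir, S. Gortler, N. Dym. Complete neural networks for complete Euclidean graphs. *AAAI*, 2024.
- S. Li et al. Towards one-for-all anomaly detection for tabular data. arXiv:2603.14407, 2026.
- Z. Li, X. Wang, S. Kang, M. Zhang. On the completeness of invariant geometric deep learning models. *ICLR*, 2025.
- R. Mendes, M. Radeschi. Maximality of Laplacian algebras, with applications to invariant theory. arXiv:2012.07914, 2020.
- R. Palais, C.-L. Terng. *Critical Point Theory and Submanifold Geometry*. Springer, 1988.
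- S. Pozdnyakov, M. Ceriotti. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.
- V. Tkachev. A generalization of Cartan's theorem on isoparametric cubics. *Proc. AMS* 138, 2010.
- A. Weinstein. Fat bundles and symplectic manifolds. *Adv. Math.* 37, 1980.
- J. You, R. Ying, J. Leskovec. Position-aware graph neural networks. *ICML*, 2019.
- J. You, J. Gomes-Selman, R. Ying, J. Leskovec. Identity-aware graph neural networks. *AAAI*, 2021.

## A Proof for Theorem 4.4

The proof has three steps: 1) move $S(u)$ inside $V$; 2) identify the curvature of this motion; 3) extend invariants from $S(u)$ to $V$.

**Step 1.** Polarizing each $\nabla f$ gives a symmetric multilinear operation on $V$. A *word* in $(x,y)$ is obtained from $x$ and $y$ by repeating these operations. The words span $S(x,y)$.

Fix $u\in\mathcal O$, and put $S=S(u)$ and $d=\dim S$. A pair in $S^2$ is *generating* if its words span $S$. Let $K\subset O(S)$ be the group preserving every $f|_S$, with identity component $K^\circ$ and Lie algebra $\mathfrak k$. Two facts are immediate.

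- (K1) $K$ acts freely on generating pairs.
- (K2) A subgroup of $O(S)$ whose orbits in $S$ lie in $K$-orbits is contained in $K$.

Let $\mathcal I$ be the compact set of linear isometric embeddings $\iota:S\to V$ with $\nabla f(\iota s)=\iota\nabla f(s)$ for all $f$ and $s$. Let $\mathcal I^\circ$ be the component of the inclusion. Put $W_\iota=(\iota S)^\perp$ and
$$T_\iota=\{\varphi\in\mathrm{Hom}(S,W_\iota):\ \varphi\nabla f(s)=\nabla^2f(\iota s)\,\varphi s\ \text{ for all }f,s\}.$$
By polarization, these are the maps satisfying the Leibniz rule for every operation. Linear maps act on pairs componentwise, and $\mathrm{ev}_v:T_\iota\to W_\iota^2$ denotes $\varphi\mapsto\varphi v$.

**Lemma A.1.** *(a) $\mathrm{ev}_v$ is bijective for generating $v$. (b) $\mathcal I$ is a manifold with tangent spaces $\iota\mathfrak k\oplus T_\iota$. (c) For $\varphi,\psi\in T_\iota$, the operator $\Omega(\varphi,\psi)=\varphi^*\psi-\psi^*\varphi$ lies in $\mathfrak k$.*

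*Proof.* (a) The Leibniz rule gives injectivity. For $w\in W_\iota^2$ and small $t$, the space $S(\iota v+tw)$ has dimension $d$. It therefore equals $(\iota+\varphi_t)S$ for a smooth family $\varphi_t:S\to W_\iota$ with $\varphi_0=0$. Differentiating its closedness gives $\dot\varphi_0\in T_\iota$, and $\dot\varphi_0v=w$.

(b) Linearizing the equations of $\mathcal I$ gives the stated space, so it suffices to find a submanifold of $\mathcal I$ with this tangent space. The map $\iota\mapsto\iota u$ identifies $\mathcal I$ with the pairs whose words have the same inner products as those of $u$. Consider smooth vector fields on $\mathcal O$ whose value at $u'$ lies in $(S(u')^\perp)^2$. By (a), they move each word orthogonally to $S(u')$, so they preserve these inner products. Their flows, together with $K$, sweep out the required submanifold.

(c) We have $\langle\nabla f(s),\Omega(\varphi,\psi)s\rangle=\langle\nabla^2f\,\varphi s,\psi s\rangle-\langle\nabla^2f\,\psi s,\varphi s\rangle=0$. ∎

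**Step 2.** The *support* of an ideal of $\mathfrak k$ is the orthogonal complement of its fixed space in $S$. Call an ideal *special* if its action on its support is one of the following:

1. $\mathfrak u(2m,\mathbb F)$ on $\mathbb F^{2m\times m}$, where $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, and $m\ge2$ unless $\mathbb F=\mathbb R$;
2. $\mathfrak{su}(3)$ on $\mathrm H_3^0(\mathbb C)$;
3. $\mathfrak{so}(9)$ on $\mathbb R^9\oplus\mathbb R^{16}$.

Distinct special ideals have orthogonal supports. This is clear if one of them is $\mathfrak{so}(2)$. Two that share a simple factor have the same support and coincide; for $\mathfrak{so}(4)$, note that its commutant $M_2(\mathbb R)$ contains no $\mathfrak{su}(2)$. Otherwise the two commute. In types 2 and 3 the commutant contains no nonzero skew operator. For two ideals of type 1, an overlap would embed $\mathbb F_b^{2m_b}$ in a row $\mathbb F_a^{m_a}$ and conversely, which is impossible by dimension.

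Let $\mathfrak h$ be the sum of all special ideals. Write $S=S_0\oplus\bigoplus_aS_a$, where the $S_a$ are their supports. The key lemma is proved in Appendix D.

**Lemma A.2.** *$\Omega(T_\iota,T_\iota)\subset\mathfrak h$ for all $\iota\in\mathcal I^\circ$.*

**Step 3.** The distribution $\iota\mathfrak h\oplus T_\iota$ on $\mathcal I^\circ$ is the kernel of the form $\iota^*d\iota$ modulo $\mathfrak h$. The exterior derivative of $\iota^*d\iota$ sends $(\iota\xi+\varphi,\iota\eta+\psi)$ to $\Omega(\varphi,\psi)-[\xi,\eta]$. By Lemma A.2 the distribution is integrable. Let $\mathcal L$ be a small piece of its leaf through the inclusion.

**Lemma A.3.** *For every $\mathfrak h$-invariant homogeneous polynomial $q$ on $S$, there is a homogeneous polynomial $\tilde q$ on $V$ with $\tilde q(\iota s)=q(s)$ and $\nabla\tilde q(\iota s)=\iota\nabla q(s)$ for all $\iota\in\mathcal L$ and $s\in S$. The set $\bigcup_{\iota\in\mathcal L}\iota S$ has nonempty interior.*

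*Proof.* By Lemma A.1(a), the map $\mathcal L\times S^2\to V^2$, $(\iota,v)\mapsto\iota v$, is a submersion near $v=u$. Its kernel consists of the vectors $(\iota\xi,-\xi v)$ with $\xi\in\mathfrak h$. Hence $(\iota,(x,y))\mapsto q(x)$ descends to a function near $u\in V^2$, whose gradient is $(\iota\nabla q(x),0)$. This is a function $\tilde q$ of the first vector alone.

Now $\tilde q(\iota x+t\iota y)=q(x+ty)$, and the directions $\iota y$ fill an open set. So all derivatives of $\tilde q$ of order $\deg q+1$ vanish, and $\tilde q$ is a polynomial. Homogeneity and the two identities hold locally, hence everywhere. ∎

Polynomial relations among invariants and their gradients therefore persist on $V$. In particular, quadratic invariants give symmetric operators with $\tilde A\iota=\iota A$, and these satisfy all relations that the operators $A$ satisfy. Extending the linear forms on $S_0$ and the projections onto the $S_a$ gives
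$$V=S_0\oplus\bigoplus_aV_a,\qquad S_a\subset V_a.$$

*Type 1.* The entries of $Y^*Y$ correspond to right multiplications by Hermitian matrices, and these generate $M_m(\mathbb F)$. Hence $V_a=\mathbb F^{n\times m}$, with $S_a$ given by the first $2m$ rows.

*Type 2.* The suitably scaled determinant extends to a cubic on $V_a$ with $|\nabla\tilde q|^2=9|v|^4$. By Tkachev (2010), such a cubic is orthogonally equivalent either to $v_1^3-3v_1(v_2^2+\dots+v_n^2)$ or to the scaled determinant on $\mathrm H_3^0(\mathbb F)$ with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$. Our cubic is irreducible on $S_a$, so $V_a=\mathrm H_3^0(\mathbb F)$.

*Type 3.* The invariant $\langle v\cdot w,w\rangle$, with $v\in\mathbb R^9$ and $w\in\mathbb R^{16}$, extends to $\sum_{i\le k}v_i\langle A_iw,w\rangle$ on some $\mathbb R^k\oplus\mathbb R^N$ with $k\ge9$. The gradient relations say that the $A_i$ are anticommuting symmetric involutions with $\sum_i\langle A_iw,w\rangle^2=|w|^4$. Taking Laplacians gives $N=2(k-1)$. Hurwitz's theorem then gives $k\le9$, so $V_a=S_a$.

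Call the invariants used above *basic*. Let $G$ be the product of the evident connected groups on the $V_a$. The basic invariants separate the $G$-orbits in $V$ and the $\exp(\mathfrak h)$-orbits in $S$. At a generic $s\in S$, the vector $\nabla f(s)$ is therefore a combination of their gradients, and the same holds at $\iota s$. By Lemma A.3, $f$ is $G$-invariant. Since $n>m$, the groups $SO(n)$ and $O(n)$ have the same orbits on a real block.

Every pair in $\mathrm H_3^0(\mathbb H)$ or $\mathrm H_3^0(\mathbb O)$ is conjugate into $\mathrm H_3^0(\mathbb C)$. To see this, diagonalize the first matrix. Use $Sp(1)^3$ or $Spin(8)$ to make two off-diagonal entries of the second matrix real, and use $\mathrm{Aut}(\mathbb F)$ to make the third complex. Moreover, $\mathrm H_3^0(\mathbb C)$ is the fixed space of a subgroup, and fixed spaces of subgroups of $G$ are closed. So in type 2 we may take $S_a$ to be the standard $\mathrm H_3^0(\mathbb C)$.

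Collecting $S_0$ and the blocks with $V_a=S_a$ into $V_0$ proves the theorem. ∎

The same normal forms show that
$$\text{for all }o\in S,\ z\in V\text{ there is }g\in G\text{ with }go=o\text{ and }z\in gS.\tag{1}$$

## B Proof for Theorem 4.1

Center each domain at its mean. Let $V=\mathbb R^D$ and $d\bar\mu=e^{-|y|^2}d\mu$, and let $P$ consist of
$$f_k(v)=\int\langle v,y\rangle^k\,d\bar\mu(y),\qquad k\ge1.$$
These polynomials determine $\mu$: they give all moments of $|y|^2\bar\mu$, which has Gaussian tails. Define $E_\mu=\{o:(o,z)\notin\mathcal O\text{ for all }z\}$, a proper algebraic set. Let $\Gamma(o,z)$ be the sequence of all inner products between words in $(o,z)$. Primes refer to $\mu'$.

**The networks compute $\Gamma$.** Consider functions of $(z,y)$ on the disjoint union of the two spaces. Call one *computable* if it is measurable for the $\sigma$-algebra generated by all network features. Features are closed under products, and $a_k=a_1^k$. The monotone class theorem therefore gives the following for computable $h$ and Borel $\kappa$, whenever the integrals converge absolutely:

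- $\int\kappa(|y-y'|)\,h(z,y')\,d\mu(y')$ is computable;
- $\int h(z,z)\,d\mu(z)$ has the same value in the two domains.

Averaging squared distances shows that $|y|^2$, $|o|^2$ and $|z|^2$ are computable. Hence so are $\langle o,y\rangle$ and $\langle z,y\rangle$, and we may integrate against powers of $\langle y,y'\rangle$.

If a word $w$ arises from words $w_i$ by one operation, then up to a constant
$$\langle w,y\rangle=\int\langle y,y'\rangle\prod_i\langle w_i,y'\rangle\,d\bar\mu(y').$$
By induction this is computable. Replacing $y$ by a word in this formula shows that each entry of $\Gamma(o,z)$ is the value at $y=z$ of a computable function.

**The landmark may be taken Gaussian.** Let $\zeta$ be a standard Gaussian vector. The operator
$$\mathcal Th(y)=\int(1+\langle y,y'\rangle)^k\,h(y')\,d\bar\mu(y')$$
is positive definite on the polynomials of degree at most $k$ in $L^2(\bar\mu)$. The function $b(y)=\mathbb E(1+\langle y,\zeta\rangle)^k$ is a polynomial in $|y|^2$ that does not depend on $D$. For $\epsilon$ small enough for both domains,
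$$\rho=\mathcal T^{-1}b=\epsilon\sum_{j\ge0}(1-\epsilon\mathcal T)^jb$$
is computable. It satisfies $\int F\rho\,d\bar\mu=\mathbb EF(\zeta)$ for every polynomial $F$ of degree at most $k$.

Thus $\Gamma(o,\zeta)$ and $\Gamma'(o',\zeta')$ have the same joint moments. In particular $D=\mathbb E|\zeta|^2=D'$. The entries are homogeneous in $\zeta$, so the moments also agree when $\zeta$ is uniform on the unit sphere, where they determine the law. Hence $\Gamma(o,\zeta)$ and $\Gamma'(o',\zeta')$ have the same law.

**The blocks agree.** Almost surely $(o,\zeta)\in\mathcal O$ and $(o',\zeta')\in\mathcal O'$. So there are pairs $(o,z)\in\mathcal O$ and $(o',z')\in\mathcal O'$ with $\Gamma(o,z)=\Gamma'(o',z')$. Matching their words identifies $S(o,z)$ and $S'(o',z')$ with one space $S$, in which $o=o'$ and $f_k|_S=f'_k|_S$. The decomposition $S=S_0\oplus\bigoplus_aS_a$ depends only on these restrictions. Appendix A extends it to both $V$ and $V'$.

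By (1), write $\zeta=gs$ with $go=o$ and $s\in S$. Then $\Gamma(o,\zeta)=\Gamma(o,s)$, and the block norms satisfy $|\zeta_a|=|s_a|$. Almost surely $(o,s)$ is generating, so $\Gamma(o,s)$ determines $s$ up to the stabilizer $K_o$. This group permutes the blocks. Consequently, the laws of $(|\zeta_a|^2)_a$ and $(|\zeta'_a|^2)_a$ agree after averaging over these permutations.

The first law has density proportional to $\prod_at_a^{\dim V_a/2-1}e^{-t_a/2}$. Such functions are linearly independent for distinct dimension vectors. After changing the identification by an element of $K_o$, we therefore have $\dim V_a=\dim V'_a$ for all $a$.

There is now a blockwise isometry $Q:V\to V'$ that matches the basic invariants. If $v\in Gs$ with $s\in S$, then $Qv\in G's$, so $f_k'(Qv)=f_k(v)$. Also $Qo\in G'o'$. Composing $Q$ with an element of $G'$ gives the required congruence. ∎

## C Proofs for Theorem 4.2 and Corollary 4.3

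### C.1 Proof for Theorem 4.2

Right multiplication by traceless Hermitian matrices on $\mathbb H^{1\times2}=\mathbb R^8$ gives anticommuting symmetric involutions $A_1,\dots,A_5$ with product $I$. On $\mathbb H^{5\times2}=\mathbb R^{40}$, put
$$A_k^\pm=\mathrm{diag}(A_k,A_k,-A_k,-A_k,\pm A_k),\qquad\mu_\pm=\tfrac15\sum_{k=1}^5N\big(0,\ I+\tfrac k6A_k^\pm\big).$$
The five components have different spectra, so a congruence would conjugate each $A_k^+$ to $A_k^-$. This is impossible, because $\mathrm{tr}(A_1^\pm\cdots A_5^\pm)=\pm8$.

Let $H(w)=(\langle A_kw,w\rangle)_k$ be the Hopf map, so that $|H(w)|=|w|^2$. For $y=(y_0,w)\in\mathbb R^{32}\times\mathbb R^8$, put $\vartheta_\pm(y)=(y_0,\pm H(w))$. The two densities are the same function of $\vartheta_\pm$. If $o\in\mathbb R^{32}\times\{0\}$, so is $a_1(o,\cdot)$.

Lebesgue measure on $\mathbb R^8$ disintegrates into a rotation-invariant measure on $\mathbb R^5$ and uniform measures on the fibers $H^{-1}(\eta)$. Each fiber is a centered sphere in a 4-plane. The projection of $w$ to this plane has squared norm
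$$\tfrac12\big(|H(w)|+\langle H(w),\eta\rangle/|\eta|\big),$$
which is unchanged when both $H(w)$ and $\eta$ change sign. By induction on the layers, every feature is the same function of $\vartheta_\pm$ in the two domains. So all landmark-free scores agree at $o$.

Finally, $\mu_\pm$ is invariant under the group $Sp(3)\times Sp(2)$ that mixes rows of equal sign. Each orbit meets $\mathbb R^{32}\times\{0\}$ and is labeled by the Gram matrices of the two groups of rows. In both domains, this label has a positive density on pairs of positive definite matrices. Hence any two sets of full measure contain points with the same label. ∎

### C.2 Proof for Corollary 4.3

Rational ReLU networks approximate every network uniformly over all domains, since features stay in compact sets. By Theorem 4.1, their scores separate congruence classes on the Borel set $\{(\mu,x):x\notin E_\mu\}$, which has probability one.

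On a standard Borel space, a Borel function that is constant on the joint level sets of countably many Borel functions is measurable with respect to them (Blackwell, 1956). By martingale convergence, every bounded invariant $t$ is therefore an $L^2$-limit of continuous functions of finitely many scores. Such a function is again a network. So some enumerated network $s_j$ has population risk at most $R^*+\epsilon$.

Uniform continuity and the law of large numbers, applied layer by layer, give $s_j(\mu_n,x_1)\to s_j(\mu,x_1)$ in probability. For $M\ge j$, Hoeffding's inequality gives
$$\mathbb ER_n(\hat s)\le R_n(s_j)+O\big(\sqrt{\log M/M}\big),$$
uniformly in $n$. Conversely, averaging any score over $x_2,\dots,x_n$ gives an invariant function of $(\mu,x_1)$. So $R_n\ge R^*$ by Jensen's inequality. ∎

## D Lemmas and Proofs

This appendix proves Lemma A.2. All statements hold for every $\iota\in\mathcal I^\circ$, and we omit the index $\iota$.

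### D.1 The Determinant of Evaluation

Let $\Delta(v)=\det\mathrm{ev}_v$, a homogeneous polynomial on $S^2$. By the Leibniz rule, its complex zeros lie in the proper subvariety of non-generating pairs. This leaves finitely many possibilities for $\Delta$ up to scale. So, up to scale, $\Delta$ does not depend on $\iota\in\mathcal I^\circ$, and it is $K^\circ$-invariant.

Put $\nu_v=(\mathfrak kv)^\perp\subset S^2$, $T_v=\ker\mathrm{ev}_v$ and $C_v=(\mathrm{im}\,\mathrm{ev}_v)^\perp\subset W^2$. Note that $\tau\in\nu_v$ if and only if $v\in\nu_\tau$. By Lemma A.1(c), $\mathrm{ev}_\tau^*\mathrm{ev}_v$ is symmetric for $\tau\in\nu_v$. This gives the first of the following two facts, and differentiating the kernel gives the second. For $\varphi\in T_v$:
$$\varphi\tau\in C_v\quad\text{if }\tau\in\nu_v;\tag{2}$$
$$\varphi\tau\perp C_v\quad\text{if }\tau\text{ is tangent at }v\text{ to a curve on which ev has constant rank}.\tag{3}$$

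If $u\in\nu_v$ is generating, then $\mathrm{ev}_v\mathrm{ev}_u^{-1}$ is symmetric. So $t\mapsto\Delta(v+tu)$ has only real roots, and it vanishes at $0$ to order $p(v)=\dim T_v$. Call $v$ *focal* if such a $u$ exists and $\Delta(v)=0$. On focal points, $p$ is $K^\circ$-invariant and independent of $\iota$.

Let $J(a,b)=(b,-a)$ and $\omega(v,v')=\langle v,Jv'\rangle$. Fix a $K$-invariant inner product on $\mathfrak k$, and define the moment map $\Phi:S^2\to\mathfrak k$ by $\langle\Phi(x,y),\xi\rangle=\langle x,\xi y\rangle$. Let $\Omega_\xi$ be the skew form $\langle\xi,\Omega(\cdot,\cdot)\rangle$ on $T$. Direct computation gives
$$\langle d\Phi_v\tau,\xi\rangle=\omega(\tau,\xi v),\qquad\omega(\xi v,\eta v)=-\langle\Phi(v),[\xi,\eta]\rangle,\qquad\omega(\varphi v,\psi v)=\Omega_{\Phi(v)}(\varphi,\psi).\tag{4}$$
Thus $\Pi(\xi)=\det\Omega_\xi$ satisfies $\Pi\circ\Phi=\Delta^2$. By (K1), $\Phi$ is generically a submersion, so $\Pi$ is $\mathrm{Ad}(K^\circ)$-invariant.

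### D.2 Mirrors

**Lemma D.1.** *Each real irreducible factor $\delta$ of $\Delta$ vanishes on $N^2$, where $N$ is the fixed space of a subgroup $K_0\subset K$ isomorphic to $O(1)$, $U(1)$ or $Sp(1)$. Put $c=1,2,4$ accordingly. The set $O\subset N^2$ of focal points with stabilizer $K_0$ and minimal $p$ is open and dense. For $v\in O$:*

*(a) $\nu_v=(\nu_v\cap N^2)\oplus\mathbb R^c$, with the standard action of $K_0$ on $\mathbb R^c$;*

*(b) if $c=1$, the involution $\sigma\in K_0$ is joined to the inclusion by a path in $\mathcal I^\circ$ whose velocities lie in the spaces $T_v$.*

We call $N$ a *mirror*.

*Proof.* Let $q=2d-\dim K$. For generating $u$, real-rootedness shows that $\delta$ vanishes on a hypersurface of the $q$-dimensional space $\nu_u$. So the set
$$\{(u,v):u\text{ generating},\ v\in\nu_u,\ \delta(v)=0\}$$
has dimension $2d+q-1$. Its nonempty fibers over $v$ have dimension $q+\dim K_v$. Partition its image by orbit type and by $p$. One part contains a $K^\circ$-invariant manifold $\mathcal Y$ of focal zeros of $\delta$ with $\dim\mathcal Y+\dim K_v\ge2d-1$.

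For $v\in\mathcal Y$, let $\nu'\subset\nu_v$ consist of the vectors tangent to $\mathcal Y$. It has dimension at least $q-1$, and $K_v$ fixes it by the slice theorem. The action of $K_v$ on $\nu_v$ has cohomogeneity $q$ and is generically free. Also $\nu'\ne\nu_v$, since $\mathcal Y$ is not open. So $K_v$ has cohomogeneity one on $\nu_v\ominus\nu'$. Either it acts simply transitively on a sphere of positive dimension, which gives $c=2$ or $4$, or $\nu_v\ominus\nu'=\mathbb Re$ for a unit vector $e$ and $|K_v|\le2$.

In the last case, the map $\iota\mapsto\iota v$ has constant rank on $\mathcal I^\circ$. Let $\mathcal F$ be the component of its fiber through the inclusion. It is a compact $p$-manifold with tangent spaces $T_v$. Along $\mathcal F$, the orthogonal complement $\iota\nu_v\oplus C_v$ of the image of the differential is constant. By (2) and (3), $\iota|_{\nu'}$ is constant too. So the $(p+1)$-dimensional space $\mathbb R\iota e\oplus C_v$ is constant.

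The map $\iota\mapsto\iota e$ from $\mathcal F$ to the unit sphere of this space is an immersion. Indeed, an element of $T_v$ that kills $e$ kills all of $\nu_v$, which contains a generating pair. The map is therefore onto. Some $\sigma\in\mathcal F$ then fixes $\nu'$ and sends $e$ to $-e$. It maps a generating pair into $S^2$, so $\sigma\in K_v$.

In all cases, put $K_0=K_v$. Then $\nu'=\nu_v\cap N^2$, so $\mathcal Y$ contains an open subset of $N^2$. The same arguments apply at every point of $O$. ∎

### D.3 Mirrors with $c=2$ or $4$

On each simple ideal $\mathfrak a$, normalize the invariant form so that the coroots of long roots have squared length 2. Define the index $I$ and the dual Coxeter number $h$ by
$$-\mathrm{tr}_S\,\xi^2=I\,(\xi,\xi),\qquad-\mathrm{tr}\,(\mathrm{ad}\,\xi)^2=2h\,(\xi,\xi).$$
Since $S$ is real, restriction to a long-root $\mathfrak{su}(2)$ shows that $I$ is even.

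By the table of Andreev et al. (1967), the nontrivial real irreducible representations with $I\le h$ are among the following.

- $I=2$: the defining representations of $\mathfrak{so}(n)$ for $n\ge5$, of $\mathfrak{su}(n)$ and of $\mathfrak{sp}(n)$, where $h=n-2$, $n$ and $n+1$; the 8-dimensional spinors of $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$; and $\mathbb R^7$ for $\mathfrak g_2$, where $h=4$.
- $I=4$: $\mathbb R^{16}$ for $\mathfrak{so}(9)$, and $\mathrm H_3^0(\mathbb H)$ for $\mathfrak{sp}(3)$.
- $I=6$: $\mathrm H_3^0(\mathbb O)$ for $\mathfrak f_4$, where $h=9$.
- $I=h$: $\mathbb C^{16}$ for $\mathfrak{so}(10)$, and $\mathbb C^{27}$ for $\mathfrak e_6$.

**Lemma D.2.** *A simple ideal with $I\le h$ acts on its support in one of the following ways:*

*(i) $\mathfrak{su}(2m)$, $\mathfrak{sp}(2m)$ or $\mathfrak{sp}(2m-1)$ on $m\ge2$ copies of its defining representation;*

*(ii) $\mathfrak{so}(9)$ on $\mathbb R^9\oplus\mathbb R^{16}$; $\mathfrak{su}(4)$ on $\mathbb C^4\oplus\mathbb R^6$; $\mathfrak{so}(8)$ on three 8-dimensional summands, not all equivalent; $\mathfrak{so}(10)$ on $\mathbb C^{16}$; or $\mathfrak e_6$ on $\mathbb C^{27}$.*

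*Here $I=h-1$ for $\mathfrak{sp}(2m)$ and $\mathfrak{so}(9)$, and $I=h$ otherwise.*

*Proof.* The index is additive, and each remaining sum contradicts (K1) and (K2).

- On $\mathbb F^{n\times m}$ with $n>2m$, the group $U(n,\mathbb F)$ lies in $K$ and is not free on pairs.
- Actions that are transitive on spheres have the orbits of an orthogonal group. So do $\mathfrak g_2$ on $2\mathbb R^7$ and $\mathfrak{so}(7)$ on $2\mathbb R^8$. These reduce to the first case.
- On two inequivalent summands, $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$ are transitive on products of spheres. This again reduces to the first case.
- Every pair in $\mathrm H_3^0(\mathbb H)$ or $\mathrm H_3^0(\mathbb O)$ has a nontrivial stabilizer, being conjugate into $\mathrm H_3^0(\mathbb C)$. ∎

**Lemma D.3.** *If $c=2$, then $\mathfrak k_0$ is conjugate to $\mathbb R\,\mathrm{diag}(i,0,\dots,0)$ in a special ideal $\mathfrak u(2m)$. If $c=4$, then $\mathfrak k_0$ is a long-root $\mathfrak{su}(2)$ in a special ideal $\mathfrak{sp}(2m)$ or $\mathfrak{so}(9)$.*

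*Proof.* Fix $v\in O$, and choose $\theta\in\mathfrak k_0$ with weights $\pm1$ on $\mathbb R^c$. Write $\theta=\theta_z+\sum_{\mathfrak a}\theta_{\mathfrak a}$, with $\theta_z$ central. For $j\ge1$, let $a_j$ and $b_j$ be the multiplicities of the weight $j$ in $S_{\mathbb C}$ and $\mathfrak k_{\mathbb C}$. Up to trivial summands, $S^2\cong\mathfrak k/\mathfrak k_0\oplus\mathbb R^c$ as a $K_0$-module. Hence
$$\sum_{\mathfrak a}(I_{\mathfrak a}-h_{\mathfrak a})(\theta_{\mathfrak a},\theta_{\mathfrak a})-\mathrm{tr}_S\,\theta_z^2=\sum_jj^2(2a_j-b_j)=\begin{cases}1,&c=2,\\-2,&c=4.\end{cases}\tag{5}$$
For $c=2$, more precisely, $2a_1=b_1+1$ and $2a_j=b_j$ for $j\ge2$.

*Ideals in (i).* On the support, $\theta Y=AY+YB$ with $A$ and $B$ skew-Hermitian. If $\theta$ kills $(Y_1,Y_2)$, then $B$ commutes with all $Y_i^*Y_j$.

Suppose that $B$ is not central in $M_m(\mathbb F)$. Then $\mathrm{ad}\,B$ has rank $r_1\ge2$ on Hermitian matrices, and some rank $r_2$ on skew-Hermitian ones. The Gram matrices whose blocks commute with some conjugate of $B$ have codimension at least $(3r_1+r_2)-r_2\ge6$ among Hermitian $2m\times2m$ matrices. The Gram map has image of codimension at most 1, and its fibers are unitary orbits, which are largest generically. So the corresponding pairs have codimension at least 5. But $K^\circ N^2$ has codimension $c\le4$, a contradiction.

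We may therefore take $B=0$. The left multiplications by $\mathfrak u(n,\mathbb F)$ lie in $\mathfrak k$ by (K2). If $A\ne0$, those that kill $v$ form a nonzero subalgebra $\mathfrak u(k,\mathbb F)$ of $\mathfrak k_0$. For $c=2$, this forces $\mathbb F=\mathbb C$ and $k=1$, as claimed.

*The case $c=4$.* By (5), $\theta_{\mathfrak a}\ne0$ for some ideal $\mathfrak{sp}(2m)$ or $\mathfrak{so}(9)$ of Lemma D.2. In the first case, the last paragraph gives $\mathfrak k_0=\mathfrak{sp}(1)$. In the second, the other ideals act trivially on the support of $\mathfrak a$. So the projection of $\mathfrak k_0$ to $\mathfrak a$ kills $v$, and $\mathfrak k_0\subset\mathfrak a$. Then (5) gives $(\theta,\theta)=2$, so $\mathfrak k_0$ belongs to a long root.

From now on assume that $c=2$ and that $\theta$ vanishes on all supports in (i). We derive a contradiction.

*Ideals in (ii).* Suppose that $\theta_{\mathfrak a}\ne0$. On the support of $\mathfrak a$, the element $\theta-\theta_{\mathfrak a}$ acts as zero, or as a scalar $i\lambda$ on a complex summand. That summand has real dimension $N_0=8,16,32,54$ for $\mathfrak{su}(4),\mathfrak{so}(8),\mathfrak{so}(10),\mathfrak e_6$ respectively.

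Project $\mathfrak kv$ to pairs in this support. In nonzero weights, only $\mathfrak a$ contributes, it does so injectively, and the cokernel is a quotient of $\mathbb R^2$. The count in (5) now gives
$$(I-h)(\theta_{\mathfrak a},\theta_{\mathfrak a})+\lambda^2N_0\in\{0,1\}.$$
If $\lambda=0$, then $\theta_{\mathfrak a}$ kills $v$, so $\theta=\theta_{\mathfrak a}$, which contradicts (5). Otherwise $I=h$ and $\lambda^2N_0=1$. The weights of $\theta$ are integers and $\theta_{\mathfrak a}$ is a coweight. So $\lambda$ is rational, and it lies in $\frac12\mathbb Z$ for $\mathfrak{so}(8)$. None of the four values of $N_0$ permits this.

*The remaining ideals.* All terms of (5) are now nonnegative. Some $\theta_{\mathfrak a}$ is nonzero, since $b_1$ is odd. Each such ideal has $I>h$, and hence $(\theta_{\mathfrak a},\theta_{\mathfrak a})\le1$. Up to automorphism, the only such coweights are the first fundamental coweight of $\mathfrak{su}(n)$, of squared length $(n-1)/n$, and $e_1$ for $\mathfrak{so}(n)$ with $n\ge5$, of squared length 1. Since $I$ is even, each such ideal contributes more than $1/2$ to (5). So there is exactly one.

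If it is $\mathfrak{su}(n)$ with $n\ge3$, then $I=n+1$ and $2a_1=n$. These cannot both be even.

Otherwise it is $\mathfrak{so}(n)$ with $n=3$ or $n\ge5$, and $\theta=\theta_{\mathfrak a}$. The weights on $S$ are $0,\pm1$, and $2a_1=n-1$. The summands are therefore exterior powers of $\mathbb R^n$, and any nontrivial one other than $\mathbb R^n$ would make $a_1$ too large. So the support is $\mathbb R^{n\times(n-1)/2}$. This contradicts (K1) and (K2). ∎

### D.4 Walls

Fix a mirror. Let $\mathfrak l$ be the subalgebra of elements of $\mathfrak k$ that are fixed by $K_0$ and orthogonal to $\mathfrak k_0$. By (4), $\Phi:O\to\mathfrak l$ is a submersion. Choose $v\in O$ so that $\xi_0=\Phi(v)$ is generic in a Cartan subalgebra $\mathfrak w$ of $\mathfrak l$. We call $\mathfrak w$ a *wall*.

For $c=2,4$, the wall is a hyperplane in a Cartan subalgebra $\mathfrak t$ of $\mathfrak k$, and its normal lies in $\mathfrak k_0$.

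For $c=1$, let $Z$ and $\mathfrak k^-$ be the $(-1)$-eigenspaces of $\sigma$ in $S$ and $\mathfrak k$. Lemma D.1(a) gives
$$Z^2=\mathfrak k^-v\oplus\mathbb Re.\tag{6}$$
On the hyperplane $\mathfrak k^-v$, the form $\omega$ has the one-dimensional radical $\mathbb RJe$. By (4), the centralizer of $\xi_0$ in $\mathfrak k^-$ is therefore a line $\mathbb R\theta_0$, and we may assume $J\theta_0v=e$. Thus $\xi_0$ is regular in the Cartan subalgebra $\mathfrak t=\mathfrak w\oplus\mathbb R\theta_0$, on which $\sigma$ acts as a reflection.

Since $\sigma$ fixes a regular element, it either negates one central line or transposes exactly two simple roots. Inspecting the Dynkin diagrams leaves two possibilities:

- $\theta_0$ is a multiple of $e_1$ in an ideal $\mathfrak{so}(2n)$ with $n\ge1$;
- $\theta_0$ is a multiple of a weight of $\mathbb C^3$ in an ideal $\mathfrak{su}(3)$.

**Lemma D.4.** *On every Cartan subalgebra $\mathfrak t$, the polynomial $\Pi$ is a constant times $\prod_i\varepsilon_i^{s_i}$, where the $\ker\varepsilon_i$ are distinct walls. Moreover $T=\bigoplus_i\mathcal K_i$, where $\mathcal K_i$ is the common kernel of the forms $\Omega_\xi$ with $\xi\in\ker\varepsilon_i$. Hence $\ker\Omega_\xi=\bigoplus_{\varepsilon_i(\xi)=0}\mathcal K_i$ for $\xi\in\mathfrak t$.*

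*Proof.* An irreducible factor of $\Pi$ is invariant, and its composition with $\Phi$ divides $\Delta^2$. By Lemma D.1, it vanishes on a wall. By Chevalley's restriction theorem and irreducibility, its complex zero set in $\mathfrak t_{\mathbb C}$ is the Weyl orbit of the complexified wall. This gives the factorization, with $\sum_is_i=\dim T$.

The $\mathcal K_i$ lie in distinct eigenspaces of $\Omega_\xi^{-1}\Omega_{\xi'}$ for generic $\xi,\xi'\in\mathfrak t$. It therefore suffices to prove $\dim\mathcal K\ge s$ for each wall $\mathfrak w$.

We first show that $T_v\subset\mathcal K$. Let $\mathcal C$ be the set of points reached from $v$ by piecewise smooth curves in $O$ whose velocity at $v'$ lies in
$$(\nu_{v'}\cap N^2)+J(\nu_{v'}\cap N^2).$$
By (2) and (3), $T_{v'}$ kills these velocities, so $T_{v'}=T_v$ on $\mathcal C$. By (4), $T_v\subset\ker\Omega_\xi$ for all $\xi$ in $\mathfrak m=\mathrm{span}\,\Phi(\mathcal C)\subset\mathfrak l$.

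For $\xi\in\mathfrak w$, (4) gives $J\xi v\in\nu_v\cap N^2$. So $\exp(\mathfrak w)v\subset\mathcal C$, and $\mathfrak m$ is $\mathrm{ad}(\mathfrak w)$-invariant. It therefore contains its own projection to $\mathfrak w$. Now $N^2=\mathfrak lv\oplus(\nu_v\cap N^2)$ and $d\Phi(\mathfrak lv)\perp\mathfrak w$. So $d\Phi(\nu_v\cap N^2)\subset\mathfrak m$ projects onto $\mathfrak w$. Hence $\mathfrak w\subset\mathfrak m$ and $T_v\subset\mathcal K$.

Next take a generating $u\in\nu_v$. Then $\Pi(\Phi(v+tu))$ vanishes to order exactly $2p$ at $t=0$. Recall that distances between adjoint orbits are attained in $\mathfrak t$.

If $c=2$ or $4$, Lemma D.3 gives $\mathfrak w+[\mathfrak k,\xi_0]=\mathfrak k_0^\perp=\mathrm{im}\,d\Phi_v$. So $\Phi(v+tu)$ is conjugate to a point of $\mathfrak t$ within $O(t^2)$ of $\mathfrak w$. Hence $s\le p\le\dim\mathcal K$.

If $c=1$, the same distance is $O(t)$, so $s\le2p$. The points $\exp(t\theta_0)v$ lie on mirrors with the same wall, so their kernels also lie in $\mathcal K$. Differentiating in $t$ shows that $\mathrm{ev}_v(\mathcal K)$ contains $\{\varphi\theta_0v:\varphi\in T_v\}$. This space has dimension $p$, since $J\theta_0v=e$. Hence $\dim\mathcal K\ge2p$. ∎

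### D.5 Mirrors with $c=1$

**Lemma D.5.** *If $c=1$, the ideal $\mathfrak a$ generated by $\theta_0$ is special.*

*Proof.* Let $\alpha$ be a root orthogonal to $\theta_0$. Assume that $\alpha$ is short if its ideal has two root lengths, and that $\alpha$ is not a root of $\mathfrak a$ if $\mathfrak a=\mathfrak{su}(3)$.

We claim that no other wall has its normal in $\mathrm{span}(\theta_0,\alpha)$. All possible normals were listed in Lemma D.3 and Section D.4.

- Suppose that $\alpha$ belongs to $\mathfrak a=\mathfrak{so}(2n)$, so that $n\ge3$. Such a normal would have two or three nonzero coordinates. But the normals in this ideal are coordinate vectors or, for $n=4$, half-spin weights.
- Suppose that $\alpha$ belongs to another ideal. Such a normal would have a component proportional to $\alpha$. For our $\alpha$, this happens only for normals of type $\mathfrak{so}(4)$. The other component would then make $\theta_0$ proportional to a root, which contradicts the regularity of $\xi_0$.

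By Lemma D.4, $\ker\Omega_\xi=\mathcal K$ for generic $\xi\in\mathfrak w\cap\ker\alpha$. The root subgroup $SU(2)_\alpha$ fixes this $\xi$. Applying Lemma D.4 to the $SU(2)_\alpha$-conjugates of $\mathfrak t$ gives $\mathcal K\subset\ker\Omega_\eta$ for all $\eta\in\mathfrak{su}(2)_\alpha$.

The involution $\sigma$ acts by $\pm1$ on the real root plane of $\alpha$. Suppose that the sign is $-1$, and take $\theta\ne0$ in this plane. Differentiate the last identity of (4) in the direction $\theta v$. Since $[\theta,\xi_0]\in\mathfrak{su}(2)_\alpha$, we get $\omega(\varphi\theta v,\psi v)=0$ for all $\varphi\in T_v$ and $\psi\in T$. That is, $\varphi J\theta v\in C_v$.

By (6), write $J\theta v=\lambda e+\tau$ with $\tau\in\mathfrak k^-v$. Then (2) and (3) give $\varphi\tau=0$. This holds for every $\iota\in\mathcal I^\circ$, so Lemma D.1(b) gives $\sigma\tau=\tau$. Since $\tau\in Z^2$, we get $\tau=0$. Then $\theta=\lambda\theta_0$, a contradiction.

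So $\sigma$ fixes all these root planes. Short roots generate a simple algebra, so $\sigma$ is trivial on all other simple ideals. In the orthogonal case it is also trivial on $\mathfrak{so}(2n-2)$. Hence $\dim\mathfrak k^-=2n-1$ for $\mathfrak{so}(2n)$, and $\dim\mathfrak k^-=5$ for $\mathfrak{su}(3)$. By (6), $\dim Z$ is $n$ or $3$ respectively. Elements of $\mathfrak k^-$ exchange $N$ and $Z$, so they have rank at most $2\dim Z$ on $S$.

For $\mathfrak{su}(3)$, there are thus at most six nonzero weights. The support is $\mathbb C^3$ or $\mathrm H_3^0(\mathbb C)$, and (K1) and (K2) exclude $\mathbb C^3$.

For $\mathfrak{so}(2)$, the support is one plane.

For $\mathfrak{so}(2n)$ with $n\ge2$, consider a nontrivial irreducible summand other than $\mathbb R^{2n}$, together with its image under $\sigma$. It has more than $2n$ weights with nonzero first coordinate, unless it is $\Lambda^2\mathbb R^4$. That exception would force $\dim Z\ge3>n$. So the support is $\mathbb R^{2n\times k}$ with $k\le n$, and (K1) and (K2) give $k=n$. ∎

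### D.6 Proof for Lemma A.2

By Lemmas D.3 and D.5, the normal of every wall lies in $\mathfrak h$. Let $\xi\perp\mathfrak h$, and choose a Cartan subalgebra containing $\xi$. Then $\xi$ lies on all of its walls, so $\Omega_\xi=0$ by Lemma D.4. Hence $\Omega$ takes values in $\mathfrak h$. ∎
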